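# Lower Bounds for Enumerating the Pareto Frontier of Cost-Constrained Adjustment Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A valid adjustment set is Pareto-optimal if no other valid set costs at most as much and has at most its asymptotic variance under every distribution. Kenig [2025] showed that the *minimal* Pareto-optimal sets of size at most $k$ can be listed in time $O(4^k k(n+m))$. We prove that this does not extend to the whole frontier, even if the running time may depend on the number $N$ of sets listed. In fully observed DAGs with unit costs, it is coNP-complete to decide whether the minimal sets are the whole frontier, and ETH rules out listing it in time $(n+N)^{o(\log N)}$. With hidden variables, there is no output-polynomial algorithm unless P = NP. If integral costs are also allowed, SETH rules out time $O((n+m)^{N-\varepsilon})$ for every fixed $N\ge2$. These bounds are nearly tight. For one treatment and one outcome, we list the frontier with $O(n^N)$ minimum cut computations, and in time $n^{O(\log N)}$ when all variables are observed and costs are bounded.

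```
   b ──→ z ←── a1, a2, a3
   │               │
   ↓               ↓
   x ────────────→ y
```

Figure 1: Each $a_i$ is a parent of $z$ and of $y$. The only minimal adjustment set is $\emptyset$. The set $\{z\}$ is invalid and $\{b\}$ is dominated by $\emptyset$. Yet $\{z,b\}$ is Pareto-optimal under unit costs, because $z$ may summarize three causes of $y$ at a total cost of two.

## 1 INTRODUCTION

A causal DAG usually admits many valid adjustment sets. All of them identify the interventional mean, but they differ in measurement cost and in the variance of the resulting estimator. Under a budget, no single set need be best for all distributions [Smucler and Rotnitzky, 2022]. An analyst who knows only the graph can discard the dominated sets and must choose among the rest, which form the *Pareto frontier*.

Kenig [2025] initiated the enumeration of this frontier. Theorem 1 of that paper lists the Pareto-optimal minimal adjustment sets of size at most $k$ as the important separators of an undirected graph on the ancestors of the treatment and outcome. We do not dispute that theorem. The accompanying text, however, identifies its output with the entire frontier, and Figure 1 shows that the two can differ. A set that is not minimal may spend the remaining budget on variables that predict the outcome, including variables outside the undirected graph.

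The entire frontier can be large for a trivial reason: if the outcome has many unconfounded parents, every subset of them is Pareto-optimal. The natural goal is therefore an algorithm whose time is polynomial in the input and the output, or whose delay is fixed-parameter tractable (FPT) in $k$. We show that neither exists under standard assumptions, and we determine how the time must grow with the output.

**Contributions.** Throughout, the DAG $G$ has $n$ vertices, $m$ edges, one treatment $x$ and one outcome $y$. Covariates have positive integral weights. We write $\mathcal F_k$ for the family of Pareto-optimal valid sets of weight at most $k$, and $N=|\mathcal F_k|$. Our first lower bound needs neither hidden variables nor weights.

**Theorem 1.** The following hold for fully observed DAGs with unit weights.

1. Deciding whether all sets in $\mathcal F_k$ are minimal is coNP-complete, and coW[1]-hard with parameter $k$.
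2. Unless FPT = W[1], $\mathcal F_k$ cannot be listed in time $f(k)(n+N)^{O(1)}$ for any computable $f$. In particular, it cannot be listed with FPT delay.
3. Under ETH, $\mathcal F_k$ cannot be listed in time $f(k)(n+N)^{o(k)}$, nor in time $(n+N)^{o(\log N)}$.

The sets that are hard to find matter statistically. Whenever our instances contain one, there are distributions under which it beats every minimal set within the budget by an arbitrarily large factor in variance.

With hidden variables, even a much weaker task is hard. A *$k$-cover* is a family of valid sets, of any weight, such that every valid set of weight at most $k$ is matched in variance, under all distributions, by one member of the family. The frontier $\mathcal F_k$ is a $k$-cover.

**Theorem 2.** The following hold for DAGs with hidden variables.

1. Unless P = NP, no algorithm outputs a $k$-cover in time $(n+N)^{O(1)}$, even for unit weights.
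2. Fix $q\ge2$ and $\varepsilon>0$. Under SETH, no algorithm outputs a $k$-cover and takes time $O((n+m)^{q-\varepsilon})$ on all instances with $N=q$ and weights at most $n$.

Thus, even when the frontier has ten members, listing them takes time essentially $n^{10}$. Our last theorem shows that these bounds cannot be raised much, and that the hardness comes from covariates that are ancestors of neither $x$ nor $y$.

**Theorem 3.** Suppose that $\mathcal F_k\neq\emptyset$, and let $\ell\le\min\{N,k+1\}$ be the number of distinct weights of its members.

1. $\mathcal F_k$ can be listed with $O(n^\ell)$ minimum cut computations, each in a graph of size $O(n+m)$.
2. If all variables are observed and all weights are at most $c$, then $\ell\le c(1+\log_2N)$.
3. The members of $\mathcal F_k$ that consist of ancestors of $x$ or $y$ can be listed by non-decreasing weight with polynomial delay.

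The exponent is therefore $\Theta(\log N)$ in fully observed graphs with bounded weights, under ETH. In general it lies between $N-\varepsilon$ and $N+O(1)$, under SETH.

**Previous work on optimal adjustment.** Without costs or hidden variables, a single valid set is always optimal [Henckel et al., 2022, Rotnitzky and Smucler, 2020]. With hidden variables, Smucler et al. [2022] found the optimal minimal set and the optimal set of minimum cardinality. Smucler and Rotnitzky [2022] found the optimal set of minimum cost by a maximum flow computation.

Building on Runge [2021], Kim et al. [2026] characterized the graphs that have a uniformly optimal set, and proved that recognizing them is coNP-complete. This is the closest hardness result that we know. It turns on whether the colliders of a path can lie together in a valid set, and our second construction uses the same kind of obstruction. Their problem has no costs and is trivial when all variables are observed. Their theorem also does not bound the size of the frontier, which an output-sensitive lower bound must do.

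On the algorithmic side, important separators [Marx, 2011, Cygan et al., 2015] can be listed with polynomial delay; see Korhonen [2020]. Our characterization of the frontier uses the closest sets of Kratsch and Wahlström [2020]. Generating a separator from a few of its vertices follows Razgon [2010].

**Challenges and techniques.** Following Lawler et al. [1980], we build instances with a short, known list of solutions, and with a further solution exactly when a hard problem has one. The difficulty is that the frontier tends to be rich. If partial solutions of the hard problem were Pareto-optimal, the output would be long enough to pay for brute force.

We prevent this with a fixed charge. As in Figure 1, a proxy $z$ is cheaper than the variables it summarizes, but using any proxy forces us to measure a common set of parents of the treatment. The charge is recovered only when $q$ compatible proxies are used together. Every partial solution is then dominated by a set on the known list.

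**Organization.** Sections 2 and 3 give background on separators and on causal models. Section 4 characterizes the frontier. Sections 5, 6 and 7 prove Theorems 1, 2 and 3. The proofs of the supporting lemmas of Sections 4 and 7 are in the Appendix.

## 2 BACKGROUND: UNDIRECTED GRAPHS AND SEPARATORS

Let $H$ be an undirected graph with a vertex $y$, a target set $A\not\ni y$, and a set $R\not\ni y$ of deletable vertices with positive weights $w$. For a vertex set $K$, let $\partial K$ be the set of vertices outside $K$ that have a neighbor in $K$. We abbreviate $W\cup\{v\}$ to $W+v$ and $W\setminus\{v\}$ to $W-v$.

A set $S\subseteq R$ is a *cut* if it meets every path from $y$ to $A$. A cut may contain vertices of $A$. Let $K(S)$ be the component of $y$ in $H-S$. If $y\in K$, $K\cap A=\emptyset$ and $\partial K\subseteq R$, then $\partial K$ is a cut. Hence every minimum-weight cut $S$ satisfies $S=\partial K(S)$.

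We use two standard facts [Cygan et al., 2015, Chapter 8; Kenig, 2025, Lemma 7 and Theorem 5]. First, if $\partial K,\partial L\subseteq R$, then $\partial(K\cap L),\partial(K\cup L)\subseteq R$ and

$$w(\partial K)+w(\partial L)\ge w(\partial(K\cap L))+w(\partial(K\cup L)).\tag{1}$$

Second, if a cut exists, there is a unique minimum cut $S$ with $K(S)\subseteq K(S')$ for every minimum cut $S'$. This *closest* minimum cut is found by one maximum flow computation.

## 3 BACKGROUND: CAUSAL GRAPHICAL MODELS

Let $y$ be a descendant of $x$ in $G$. The *causal* vertices are the vertices other than $x$ on directed $x,y$-paths. The *forbidden* vertices are $x$ and the descendants of causal vertices, where every vertex is its own ancestor and descendant. Let $R$ be the set of observed vertices that are not forbidden, with weights $w:R\to\mathbb N_{\ge1}$.

The proper back-door graph $G'$ is obtained by deleting the edges from $x$ to causal vertices. A set $Z\subseteq R$ is a *valid* adjustment set if and only if it d-separates $x$ and $y$ in $G'$ [van der Zander et al., 2019]. It is *minimal* if no proper subset is valid.

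The treatment takes finitely many values, and we estimate $\mathbb E[y\mid do(x=1)]$. The nonparametric estimator that adjusts for $Z$ has asymptotic variance

$$\sigma_Z^2(P)=\mathbb E\left[\frac{\operatorname{Var}(y\mid x=1,Z)}{P(x=1\mid Z)}\right]+\operatorname{Var}\big(\mathbb E[y\mid x=1,Z]\big)$$

[Rotnitzky and Smucler, 2020]. Write $T\le^\sigma Z$ if $\sigma^2_T(P)\le\sigma_Z^2(P)$ for every $P$ that factorizes according to $G$ and for which these quantities are defined and finite. If $x$ is independent of all other variables and $P(x=1)=\pi$, then

$$\sigma_Z^2(P)=\frac{\operatorname{Var}(y)}{\pi}-\Big(\frac1\pi-1\Big)\operatorname{Var}\big(\mathbb E[y\mid Z]\big).\tag{2}$$

**Theorem 4.** [Rotnitzky and Smucler, 2020; Smucler et al., 2022] Let $T$ and $Z$ be valid. Suppose that in $G$, the set $Z$ d-separates $x$ from $T\setminus Z$, and the set $T+x$ d-separates $y$ from $Z\setminus T$. Then $T\le^\sigma Z$.

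**Definition 1.** A valid set $Z$ is *Pareto-optimal* if there is no valid $T\ne Z$ with $w(T)\le w(Z)$ and $T\le^\sigma Z$.

A family $\mathcal C$ of valid sets is a $k$-cover if every valid $Z$ with $w(Z)\le k$ has some $T\in\mathcal C$ with $T\le^\sigma Z$.

## 4 CHARACTERIZING THE PARETO FRONTIER

One undirected graph does not suffice to describe the frontier, because adjusting for a variable creates edges among its ancestors. We use one graph for each set of covariates.

The *family* of a vertex consists of the vertex and its parents in $G'$. For $W\subseteq R$, let $M(W)$ be the moral graph of the subgraph of $G'$ induced by the ancestors of $W\cup\{x,y\}$. Two vertices are adjacent in $M(W)$ exactly when they lie in the family of some vertex of $M(W)$.

A *$W$-cut* is a set $S\subseteq R$ that meets every path of $M(W)$ from $y$ to $W+x$. Let $K_W(S)$ be the component of $y$ in $M(W)-S$. Let $g(W)$ be the minimum weight of a $W$-cut, or $\infty$ if there is none. When $g(W)<\infty$, let $\operatorname{cl}(W)$ be the closest minimum $W$-cut. Minimum $W$-cuts lie inside $M(W)$.

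If $W\subseteq W'$, every $W'$-cut is a $W$-cut, so $g$ is monotone. By the moralization criterion [Lauritzen et al., 1990], $Z$ is valid if and only if it is a $Z$-cut. We verify cuts by the following test.

> $(\ast)$ Let $K$ contain $y$ and avoid $W+x$, and let $S\subseteq R$. If every family of a vertex of $M(W)$ that meets $K$ lies in $K\cup S$, then $S$ is a $W$-cut.

**Definition 2.** A set $Z\subseteq R$ is *closed* if it is the unique minimum-weight $Z$-cut.

The next three lemmas are proved in Appendix A.

**Lemma 1.** If $g(W)<\infty$, then $\operatorname{cl}(W)$ is closed.

**Lemma 2.** If $Z$ is valid, then $\operatorname{cl}(Z)\le^\sigma Z$.

**Lemma 3.** Let $Z$ and $T$ be valid. If $T$ is not a $Z$-cut, then $\sigma_Z^2(P)<\sigma_T^2(P)$ for some $P$ that factorizes according to $G$.

**Proposition 1.** A valid set is Pareto-optimal if and only if it is closed.

*Proof.* Suppose that $Z$ is valid and not closed. By Lemma 1, $\operatorname{cl}(Z)$ is valid and differs from $Z$. Its weight is at most $w(Z)$, and $\operatorname{cl}(Z)\le^\sigma Z$ by Lemma 2. So $Z$ is not Pareto-optimal.

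Suppose that $Z$ is closed. A valid $T\ne Z$ with $w(T)\le w(Z)$ is not a $Z$-cut, so $T\not\le^\sigma Z$ by Lemma 3. ∎

Lemmas 1 and 2 show that $\mathcal F_k$ is a $k$-cover. Note also that $\operatorname{cl}(Z)$ dominates a non-closed valid $Z$ strictly. If their weights are equal, then $Z$ is not a $\operatorname{cl}(Z)$-cut, and Lemma 3 applies. Requiring strict domination in Definition 1 therefore gives the same frontier.

## 5 A LOWER BOUND FOR FULLY OBSERVED GRAPHS

We reduce from MULTICOLORED INDEPENDENT SET. The input is a graph $\Gamma$ with nonempty vertex classes $V_1,\dots,V_q$, where $q\ge2$ and edges join different classes. A solution is an independent set with one vertex in each class.

This problem is NP-complete and W[1]-hard with parameter $q$. Under ETH there is $\delta>0$ such that, for every sufficiently large fixed $q$, it has no algorithm with time $O(|V(\Gamma)|^{\delta q})$ [Chen et al., 2006; Cygan et al., 2015, Chapters 13 and 14].

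### 5.1 THE CONSTRUCTION

The DAG has the edge $x\to y$ and the following parts.

- For $i\in[q]$ and $j\in[3]$, there is a *block* $\{a_{ij},a'_{ij},t_{ij}\}$. Both $a_{ij}$ and $a'_{ij}$ are parents of $y$ and of $t_{ij}$, and $t_{ij}\to x$.
- There are vertices $b_1,\dots,b_{q-1}$, each a parent of $x$.
- For each $v\in V(\Gamma)$, there are vertices $r_v,r'_v,u_v,d_v$. Both $r_v$ and $r'_v$ are parents of $x$. The parents of $d_v$ are $r_v,r'_v,u_v$.
- For each $v\in V_i$, there is a *proxy* $z_v$. Its parents are $a_{i1},a_{i2},a_{i3}$, all of $b_1,\dots,b_{q-1}$, the vertex $d_v$, and $u_{v'}$ for every neighbor $v'$ of $v$ in $\Gamma$.

All variables are observed and have weight 1. The budget is $k=6q-1$. A proxy has no children, so it belongs to $M(Z)$ only if it belongs to $Z$.

For $J\subseteq[q]\times[3]$, let

$$T_J=\{a_{ij},a'_{ij}:(i,j)\in J\}\cup\{t_{ij}:(i,j)\notin J\},\qquad |T_J|=3q+|J|.$$

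Every valid set contains, from each block, either $t_{ij}$ or both $a_{ij}$ and $a'_{ij}$. Each $T_J$ is valid, so these are exactly the minimal valid sets. A $T_J$-cut contains $a_{ij},a'_{ij}$ for $(i,j)\in J$, and either $t_{ij}$ or both $a_{ij},a'_{ij}$ in every other block. Hence each $T_J$ is closed. Exactly $8^q-1$ of them are within the budget.

**Lemma 4.** If $\Gamma$ has no solution, then every closed set is some $T_J$.

*Proof.* Let $Z$ be valid. Let $J$ consist of the pairs $(i,j)$ such that $Z$ contains $a_{ij}$, or $a'_{ij}$, or a proxy $z_v$ with $v\in V_i$. Apply $(\ast)$ with

$$K=\{y\}\cup\{a_{ij},a'_{ij}:(i,j)\notin J\}.$$

No proxy in $Z$ has a parent in $K$, so $T_J$ is a $Z$-cut. It remains to show that $|T_J|\le|Z|$, since a closed $Z$ must then equal $T_J$.

Call an index $i$ *live* if $Z$ contains a proxy $z_v$ with $v\in V_i$ and omits one of $a_{i1},a_{i2},a_{i3}$. Let $L$ be the number of live indices, and let $B$ be the union of the blocks.

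The set $Z$ meets every block. If $(i,j)\in J$ and $i$ is not live, then $Z$ contains $a_{ij}$ or $a'_{ij}$, so by validity it has at least two vertices in that block. Therefore

$$|Z\cap B|\ge|T_J|-3L.$$

It suffices to prove $|Z\setminus B|\ge3L$, and we may assume $L\ge1$.

For each live $i$, fix $v_i\in V_i$ with $z_{v_i}\in Z$, and fix $a_i\in\{a_{i1},a_{i2},a_{i3}\}\setminus Z$. In $M(Z)$, the vertex $a_i$ is adjacent to $y$ and to all other parents of $z_{v_i}$. The paths $y,a_i,b_h,x$ force every $b_h$ into $Z$. The paths

$$y,a_i,d_{v_i},r_{v_i},x\qquad\text{and}\qquad y,a_i,d_{v_i},r'_{v_i},x$$

force $Z$ to contain either $d_{v_i}$ or both $r_{v_i}$ and $r'_{v_i}$. Counting the proxies as well gives $|Z\setminus B|\ge q-1+2L$. This is at least $3L$ if $L<q$.

Suppose that $L=q$ and $|Z\setminus B|<3q$. Then $Z\setminus B$ consists exactly of $b_1,\dots,b_{q-1}$ and the vertices $z_{v_i},d_{v_i}$. As $\Gamma$ has no solution, some $v_i$ and $v_h$ are adjacent. Now $a_i$ and $u_{v_h}$ are parents of $z_{v_i}$, while $u_{v_h}$ and $r_{v_h}$ are parents of $d_{v_h}$. So $y,a_i,u_{v_h},r_{v_h},x$ is a path of $M(Z)$ that avoids $Z$, contradicting validity. ∎

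**Lemma 5.** If $\Gamma$ has a solution, then $\mathcal F_k$ contains a set $S$ that is not minimal. Moreover, for every $\pi\in(0,1)$ there is a distribution with $\sigma^2_S\le1$ and $\sigma_T^2=1/\pi$ for every minimal valid $T$ within the budget.

*Proof.* Let $I$ be a solution, and put

$$Z=\{t_{ij}:i\in[q],j\in[3]\}\cup\{b_1,\dots,b_{q-1}\}\cup\{z_v,d_v:v\in I\}.$$

Then $|Z|=6q-1=k$. Let $K$ consist of $y$, all $a_{ij}$ and $a'_{ij}$, and all $u_{v'}$ such that $v'$ has a neighbor in $I$. Such a $v'$ is not in $I$, so $d_{v'}$ is not in $M(Z)$. Apart from singletons, the families of $M(Z)$ that meet $K$ are thus those of $y$, of the $t_{ij}$, and of the $z_v$ with $v\in I$. All lie in $K\cup Z$, so $Z$ is valid by $(\ast)$.

Let $x$ be independent of everything else, with $P(x=1)=\pi$. Let the $a_{ij}$ be independent uniform signs. Set $z_v=a_{i1}a_{i2}a_{i3}$ for $v\in V_i$ and $y=\prod_{i,j}a_{ij}$, and make all other variables constant.

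The set $Z$ determines $y$, so $\sigma_Z^2=1$ by (2). Every $T_J$ within the budget omits some $a_{ij}$. It is therefore independent of $y$ and has variance $1/\pi$. By Lemmas 1 and 2, $S=\operatorname{cl}(Z)$ belongs to $\mathcal F_k$ and has variance at most 1. Hence $S$ is not any $T_J$. ∎

### 5.2 PROOF OF THEOREM 1

The construction takes polynomial time and has $n=O(|V(\Gamma)|)$ vertices. By Lemmas 4 and 5, $\mathcal F_k$ contains a non-minimal set if and only if $\Gamma$ has a solution. Since $k=6q-1$, this proves both hardness claims of part 1. For membership in coNP, a certificate is a closed set of weight at most $k$ together with a valid proper subset. A set $Z$ is closed exactly when $\operatorname{cl}(Z)=Z$, which one flow computation checks.

Now take an algorithm that lists $\mathcal F_k$. Run it for the time that its bound allows when $N=8^q-1$. Answer "yes" if it has not stopped or has printed a non-minimal set, and "no" otherwise. This decides whether $\Gamma$ has a solution.

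A bound $f(k)(n+N)^{O(1)}$ then gives an FPT algorithm, proving part 2. Either bound in part 3 gives time $O(|V(\Gamma)|^{\delta q})$ for every sufficiently large fixed $q$, contradicting ETH. ∎

## 6 A LOWER BOUND WITH HIDDEN VARIABLES

The known list in Section 5 has $8^q-1$ members. By Theorem 3, exponential growth of this kind is unavoidable in fully observed graphs with unit weights. Hidden variables let us arrange the known sets in a chain.

We reduce from ORTHOGONAL VECTORS. The input consists of nonempty lists $V_1,\dots,V_q$ of vectors in $\{0,1\}^D$, with $q\ge2$ and $\nu$ vectors in total. A solution is a choice of $v_i\in V_i$ with $\prod_iv_i[j]=0$ for every coordinate $j$.

When $q$ is part of the input, the problem is NP-hard. Given a CNF formula, take one list per variable, one vector per literal and one coordinate per clause, with entry 0 when the literal occurs in the clause. For fixed $q$ and $\varepsilon>0$, SETH rules out time $\nu^{q-\varepsilon}D^{O(1)}$, already for $D$ polylogarithmic in $\nu$, by the split-and-list reduction of Williams [2005].

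### 6.1 THE CONSTRUCTION

Put $\gamma=q(D+1)+1$ and $k=\gamma q-1$. Choose $\rho\in\{1,\gamma\}$ and put $\mu=\gamma q/\rho$. The DAG has the edge $x\to y$ and the following parts.

- There are hidden vertices $h_0,\dots,h_\mu$, with $h_0\to y$.
- For $t\in[\mu]$, there is a vertex $a_t$ of weight $\rho$, with parents $h_{t-1}$ and $h_t$. Split $a_1,\dots,a_\mu$ into $q$ consecutive *runs*, each of weight $\gamma$.
- There is a set $B$ of $\gamma(q-1)/\rho$ parents of $x$, each of weight $\rho$.
- For each coordinate $j$, there are hidden vertices $e_{1j},\dots,e_{qj}$, with $e_{qj}\to x$. Write $e_{0j}=h_\mu$. For $i\in[q]$, a vertex $s_{ij}$ of weight 1 has parents $e_{i-1,j}$ and $e_{ij}$.
- For each $v\in V_i$, there is a proxy *of class $i$*, denoted $z_v$, of weight 1. Its parents are the vertices of run $i$, all of $B$, the vertex $h_\mu$, and every $s_{ij}$ with $v[j]=1$.

Let $A_t=\{a_1,\dots,a_t\}$. For $t<\mu$, the set $A_t$ is valid by $(\ast)$ with $K=\{y,h_0,\dots,h_t\}$. Each of its vertices is joined to $y$ in $M(A_t)$ by a path with hidden interior, so every $A_t$-cut contains $A_t$. Thus $A_0,\dots,A_{\mu-1}$ belong to $\mathcal F_k$.

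**Lemma 6.** If a valid set $Z$, of any weight, contains proxies $z_{v_1},\dots,z_{v_q}$ with $v_i\in V_i$, then $(v_1,\dots,v_q)$ is a solution.

*Proof.* Every $a_t$ is in $M(Z)$, so $y,h_0,\dots,h_\mu$ is a path of $M(Z)$. If $v_i[j]=1$ for all $i$, then every $s_{ij}$ is in $M(Z)$ too, and the path continues through $e_{1j},\dots,e_{qj}$ to $x$. Its interior is hidden, so it avoids $Z$. This contradicts validity. ∎

**Lemma 7.** If there is no solution, then $\mathcal F_k=\{A_0,\dots,A_{\mu-1}\}$.

*Proof.* Let $Z\in\mathcal F_k$, and let $t$ be largest such that $A_t$ lies in $M(Z)$. We first show that

$$A_t\not\subseteq Z\quad\Longrightarrow\quad B\subseteq Z.\tag{3}$$

Suppose that $a_r\notin Z$ for some $r\le t$. Since $a_r$ is in $M(Z)$, it is a parent of a proxy in $Z$. For each $b\in B$, the path $y,h_0,\dots,h_r,a_r,b,x$ of $M(Z)$ then forces $b\in Z$.

Suppose that $t=\mu$. As $w(A_\mu)>k$, (3) gives $B\subseteq Z$. The remaining budget is $\gamma-1$, so $Z$ contains no run in full. Every run lies in $M(Z)$, so $Z$ contains a proxy of every class. Lemma 6 now gives a solution, a contradiction.

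Hence $t<\mu$, and $a_{t+1}$ is not in $M(Z)$. By $(\ast)$ with $K=\{y,h_0,\dots,h_t\}$, the set $A_t$ is a $Z$-cut. We show that $w(A_t)\le w(Z)$, which forces $Z=A_t$.

This is clear if $A_t\subseteq Z$. Otherwise $B\subseteq Z$, and we are done if $w(A_t)\le\gamma(q-1)$. In the remaining case, $a_{t+1}$ lies in the last run, so $Z$ has no proxy of class $q$. The vertices of $A_t$ in the last run must then belong to $Z$. Together with $B$, they weigh exactly $w(A_t)$. ∎

**Lemma 8.** If there is a solution, then every $k$-cover has a member that contains a proxy of every class.

*Proof.* Let $(v_1,\dots,v_q)$ be a solution, and put

$$Z=B\cup\{z_{v_1},\dots,z_{v_q}\}\cup\{s_{ij}:v_i[j]=1\}.$$

Then $w(Z)\le\gamma(q-1)+q+qD=k$. For each $j$, let $\tau_j\in\{0,\dots,q-1\}$ be the number of leading ones in the sequence $v_1[j],\dots,v_q[j]$. Let

$$K=\{y,h_0,\dots,h_\mu\}\cup A_\mu\cup\{e_{ij}:1\le i\le\tau_j\}.$$

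The vertex $s_{\tau_j+1,j}$ is not in $M(Z)$, and the family of $x$ avoids $K$. Apart from singletons, the families of $M(Z)$ that meet $K$ are those of $y$, the $a_t$, the chosen proxies, and the $s_{ij}$ with $i\le\tau_j$. All lie in $K\cup Z$, so $Z$ is valid by $(\ast)$.

A $k$-cover has a member $T\le^\sigma Z$. By Lemma 3, $T$ is a $Z$-cut. The path $y,h_0,\dots,h_\mu,z_{v_i}$ of $M(Z)$ has hidden interior, so $z_{v_i}\in T$ for every $i$. ∎

### 6.2 PROOF OF THEOREM 2

Take an algorithm that outputs a $k$-cover, and run it for the time that its bound allows when $N=\mu$. Answer "yes" if it has not stopped or has printed a set with a proxy of every class. By Lemmas 6–8, this decides ORTHOGONAL VECTORS.

For part 1, take $\rho=1$. All weights are 1, and both $n$ and $\mu=\gamma q$ are polynomial in the input size.

For part 2, take $\rho=\gamma$. Then $\mu=q$, all weights are at most $\gamma\le n$, and $n+m=O(\nu D)$ for fixed $q$. Time $O((n+m)^{q-\varepsilon})$ would contradict SETH. ∎

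Making each hidden variable observed, with weight $k+1$, does not change $\mathcal F_k$. So in fully observed graphs with polynomially bounded weights, the frontier cannot be listed in output-polynomial time unless P = NP. In particular, part 2 of Theorem 3 needs its bound on the weights.

## 7 LISTING THE FRONTIER

The algorithm in Figure 2 grows a set $W$ one vertex at a time, and requires $g(W)$ to increase at every step. It is started as Explore($\emptyset$) if $g(\emptyset)\le k$. Otherwise $\mathcal F_k$ is empty.

```
Algorithm Explore(W)
  Print cl(W), unless it has been printed before
  for all v ∈ R \ W do
    if g(W) < g(W + v) ≤ k then
      Explore(W + v)
```

Figure 2: Algorithm for listing the Pareto frontier $\mathcal F_k$.

The next three lemmas are proved in Appendix B.

**Lemma 9.** Let $Z$ be closed, let $W\subseteq Z$, and suppose that $\operatorname{cl}(W)\ne Z$. Then $g(W)<g(W+z)\le w(Z)$ for some $z\in Z$.

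**Lemma 10.** If all variables are observed, all weights are at most $c$, and $\mathcal F_k\ne\emptyset$, then $\ell\le c(1+\log_2N)$.

Let $R_0$ be the set of vertices of $R$ that are ancestors of $x$ or $y$.

**Lemma 11.** Let $Z\subseteq R_0$ be closed. There is a sequence of closed sets $\operatorname{cl}(\emptyset)=S_0,S_1,\dots,S_r=Z$ of strictly increasing weight, in which $S_{i+1}=\operatorname{cl}(S_i+z_i)$ for some $z_i\in R_0$.

### 7.1 PROOF OF THEOREM 3

By Lemma 1 and Proposition 1, every set printed by Explore belongs to $\mathcal F_k$. By repeated use of Lemma 9, every member of $\mathcal F_k$ is printed.

Along a branch of the recursion, the values $g(W)$ are distinct weights of members of $\mathcal F_k$. Thus $|W|\le\ell-1$ in every call. There are $O(n^{\ell-1})$ calls, and each performs at most $n$ cut computations. To obtain graphs of size $O(n+m)$, replace the clique on each family by a star with a new undeletable center. This proves part 1. Part 2 is Lemma 10.

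For part 3, keep a priority queue ordered by weight, initially containing $\operatorname{cl}(\emptyset)$. Repeatedly remove and print a lightest set $S$. Then, for each $v\in R_0$ with $w(S)<g(S+v)\le k$, insert $\operatorname{cl}(S+v)$ if it has not been inserted before.

Every inserted set is closed and lies in $R_0$. By Lemma 11, every closed subset of $R_0$ within the budget is inserted. The printed weights do not decrease. Each output costs at most $n$ cut computations and $O(n)$ operations on search trees with at most $2^n$ entries, so the delay is polynomial. ∎

## 8 CONCLUSION

The efficient enumeration of Pareto-optimal adjustment sets extends from minimal sets to all sets of ancestors of the treatment and outcome. Under standard assumptions, it does not extend to the whole frontier. Once other covariates are allowed, the exponent of the running time must grow with the number $N$ of Pareto-optimal sets. It grows logarithmically in fully observed graphs with bounded weights, and linearly with hidden variables and general weights.

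The lower bounds apply unchanged to any formulation that also allows several treatments or mandatory covariates. The upper bounds are proved only for one treatment, one outcome and no mandatory covariates. We leave their extension open, as well as the best constant in the exponent $\Theta(\log N)$.

# APPENDIX

## A PROOFS FROM SECTION 4

**Lemma 12.** Let $S$ be a $W$-cut and $K=K_W(S)$, with $\partial K$ taken in $M(W)$.

1. Every vertex of $K\cup\partial K$ has a directed path in $G'$ to $\partial K+y$ that stays in $K\cup\partial K$.
2. Every edge of $M(W)$ with an end in $K$ lies in the family of a vertex of $K\cup\partial K$, and is an edge of $M(\partial K)$.

*Proof.* Part 1 is trivial for a vertex of $\partial K$. From a vertex of $K$, follow a directed path to $W\cup\{x,y\}$. This is also a path of $M(W)$. If it leaves $K$, stop at its first vertex outside $K$, which lies in $\partial K$. Otherwise it ends at $y$, because $K$ avoids $W+x$.

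For part 2, suppose that the edge lies in the family of $v$. Then $v$ equals or is adjacent to a vertex of $K$, so $v\in K\cup\partial K$. By part 1, $v$ is a vertex of $M(\partial K)$. ∎

*Proof of Lemma 1.* Let $S=\operatorname{cl}(W)$ and $K=K_W(S)$, so that $S=\partial K$. Since $S$ lies in $M(W)$, the graph $M(S)$ is a subgraph of $M(W)$. Hence $S$ is an $S$-cut.

Let $T$ be an $S$-cut with $w(T)\le w(S)$. Consider any path of $M(W)$ that starts at $y$ and leaves $K$. By Lemma 12, its initial segment up to the first vertex of $S$ is a path of $M(S)$, so it meets $T$.

It follows that $T$ is a $W$-cut and that $K_W(T)\subseteq K$. Thus $T$ is a minimum $W$-cut. As $S$ is the closest one, $K_W(T)=K$, and $T=\partial K=S$. ∎

*Proof of Lemma 2.* Let $S=\operatorname{cl}(Z)$, which is valid by Lemma 1. The graph $M(Z)$ is the moral graph of the ancestors of $Z\cup S\cup\{x,y\}$ in $G'$.

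In $M(Z)$, the set $S$ separates $y$ from $(Z\setminus S)+x$. By the moralization criterion and weak union, $S+x$ d-separates $y$ from $Z\setminus S$ in $G'$. The same holds in $G$. Indeed, the two graphs differ only in edges out of $x$, and these do not affect d-separation when $x$ is conditioned on.

Every vertex of $S\setminus Z$ is adjacent to $K_Z(S)$, a connected set that contains $y$ and avoids $Z$. So $S\setminus Z\subseteq K_Z(Z)$. As $Z$ is valid, $x\notin K_Z(Z)$. Hence $Z$ separates $x$ from $S\setminus Z$ in $M(Z)$, and d-separates them in $G'$. No causal vertex is an ancestor of $Z\cup S\cup\{x\}$, so this d-separation also holds in $G$.

Theorem 4 now gives $S\le^\sigma Z$. ∎

*Proof of Lemma 3.* Let $K=K_Z(Z)$. Then $\partial K\subseteq Z$ and $x\notin K\cup\partial K$. Some path of $M(Z)$ from $y$ to $Z+x$ avoids $T$. Let $Q$ be its initial segment up to the first vertex $z$ outside $K$, so that $z\in Z$.

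We define a distribution in which $Z$ carries information about $y$ and $T$ does not. Let $x$ be a fair coin on which no variable depends. Give each vertex $v$ of $Q$ an independent uniform sign $\xi_v$. In topological order, give each vertex $v\ne x$ of $M(Z)$ an *alarm* bit $\alpha_v$. Set $\alpha_v=1$ exactly when one of the following holds:

- the family of $v$ contains two vertices of $Q$ with different signs;
- a parent of $v$ other than $x$ has alarm 1.

The value of each vertex $v\notin\{x,y\}$ of $M(Z)$ is its alarm, together with its sign if $v$ lies on $Q$. Put $y=\xi_y(1-\alpha_y)$. Vertices outside $M(Z)$ are constant. The vertex $y$ has no child in $M(Z)$, so every variable is a function of its parents and its own independent noise. The distribution therefore factorizes according to $G$.

Flipping all signs preserves all alarms and negates $y$. It preserves the values of $T$, because $T$ avoids $Q$. Hence $\mathbb E[y\mid T]=0$.

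Let $E$ be the event that all vertices of $Z$ have alarm 0. If all signs agree, there are no alarms, and $y\,\xi_z\mathbf 1_E=1$. Otherwise, two consecutive vertices of $Q$ have different signs. At least one of them is in $K$. By Lemma 12, they lie in the family of some $v\in K\cup\partial K$, and the alarm at $v$ travels to $Z+y$ along a directed path that avoids $x$. In this case $y\,\xi_z\mathbf 1_E=0$.

Thus $\mathbb E[y\,\xi_z\mathbf 1_E]>0$. Since $\xi_z\mathbf 1_E$ is a function of $Z$ and $\mathbb E[y]=0$, we get $\operatorname{Var}(\mathbb E[y\mid Z])>0$. By (2), $\sigma_Z^2<\sigma_T^2$. ∎

## B PROOFS FROM SECTION 7

*Proof of Lemma 9.* By monotonicity, $g(W)\le g(W+z)\le w(Z)$ for all $z\in Z$. It suffices to find $z\in Z$ such that no minimum $W$-cut is a $(W+z)$-cut.

Let $S=\operatorname{cl}(W)$ and $K=K_W(S)$. Every minimum $W$-cut $T$ lies in $M(W)$ and satisfies $K\subseteq K_W(T)$. Since $Z$ is closed, $S\ne Z$ and $w(S)\le w(Z)$, the set $S$ is not a $Z$-cut. Take a path of $M(Z)$ from $y$ to $Z+x$ that avoids $S$.

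If the path stays in $K$, it ends at a vertex $z\in Z\cap K$. No minimum $W$-cut separates this $z$ from $y$.

Otherwise, the path has an edge from some $u\in K$ to a vertex outside $K\cup S$. This is not an edge of $M(W)$, so it lies in the family of a vertex $v$ outside $M(W)$. Then $u$ is a parent of $v$, and $v$ has a directed path to some $z\in Z$. This directed path lies entirely outside $M(W)$, because the vertex set of $M(W)$ is closed under taking ancestors.

For every minimum $W$-cut $T$, we can now go from $y$ to $u$ inside $K_W(T)$, and then through $v$ to $z$. This is a path of $M(W+z)$ that avoids $T$. ∎

*Proof of Lemma 10.* Let $C$ be the set of causal vertices, and let $O$ be the set of their parents in $G'$ that lie outside $C$. This is the optimal set of Henckel et al. [2022]. No vertex of $O$ is forbidden, so $O\subseteq R$.

In every $M(W)$, the set $C$ is connected, contains $y$, avoids $R+x$, and has $\partial C=O$. Consequently, $O$ is a $W$-cut for every $W$, and every $W$-cut contains $W\cap O$. In particular, $g(W)\le w(O)$ for all $W$, and $g(O)=w(O)$. With $\lambda=g(\emptyset)$, this gives

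$$\ell\le\min\{k,w(O)\}-\lambda+1.\tag{4}$$

For $W\subseteq O$ we have $M(W)=M(\emptyset)$. Adding one vertex of $O$ to such a $W$ therefore raises $g$ by at most $c$.

Moreover, $g$ is submodular on subsets of $O$. To see this, let $K$ and $L$ be the components of $y$ for minimum cuts of $W$ and $W'$. Then $\partial(K\cap L)$ is a $(W\cup W')$-cut and $\partial(K\cup L)$ is a $(W\cap W')$-cut, so (1) applies.

Let $\beta$ be the largest value not exceeding $k$ that $g$ takes on subsets of $O$. Since $g$ rises from $\lambda$ to $w(O)$ in steps of at most $c$,

$$\beta\ge\min\{k,w(O)\}-c+1.$$

Choose an inclusion-minimal $I\subseteq O$ with $g(I)=\beta$. Then $\beta-\lambda\le c|I|$, and (4) gives $\ell\le c(|I|+1)$.

It remains to show that $N\ge2^{|I|}$. By minimality and submodularity, $g(W+o)>g(W)$ whenever $W\subseteq I$ and $o\in I\setminus W$. Hence $o\notin\operatorname{cl}(W)$, since otherwise $\operatorname{cl}(W)$ would be a $(W+o)$-cut. As $W\subseteq\operatorname{cl}(W)$, we obtain $\operatorname{cl}(W)\cap I=W$. The $2^{|I|}$ sets $\operatorname{cl}(W)$ with $W\subseteq I$ are thus distinct members of $\mathcal F_k$. ∎

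*Proof of Lemma 11.* All cuts in this proof are taken in $M=M(\emptyset)$, which equals $M(W)$ for every $W\subseteq R_0$. Let $L$ be the component of $y$ in $M-Z$, so that $Z=\partial L$.

We first claim that if $W\subseteq R_0$ and $Z$ is a $W$-cut, then $Z$ is a $\operatorname{cl}(W)$-cut. Let $K$ be the component of $y$ in $M-\operatorname{cl}(W)$. The set $K\cup L$ avoids $W+x$, so

$$w(\partial(K\cup L))\ge g(W)=w(\partial K).$$

By (1), $w(\partial(K\cap L))\le w(Z)$. But $\partial(K\cap L)$ is a $Z$-cut and $Z$ is closed, so $\partial(K\cap L)=Z$. Since $L$ is connected and avoids $Z$, it follows that $L\subseteq K$. Thus $L$ avoids $\operatorname{cl}(W)+x$, which proves the claim.

We now build the sequence, keeping the property that $Z$ is an $S_i$-cut. By the claim, this holds for $S_0=\operatorname{cl}(\emptyset)$.

Suppose that $S_i\ne Z$. As $S_i$ is closed, $w(S_i)\le w(Z)$. As $Z$ is closed, $S_i$ is then not a $Z$-cut, so some $z_i\in Z$ is reachable from $y$ in $M-S_i$. Every $(S_i+z_i)$-cut is an $S_i$-cut different from $S_i$. Hence $g(S_i+z_i)>w(S_i)$.

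The set $Z$ is an $(S_i+z_i)$-cut. Therefore $S_{i+1}=\operatorname{cl}(S_i+z_i)$ exists and has weight at most $w(Z)$, and by the claim $Z$ is an $S_{i+1}$-cut. The weights increase strictly and are bounded by $w(Z)$, so the sequence reaches $Z$. ∎
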